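# Expectation-linear Dropout, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout trains a random network but predicts with a deterministic one. The main theorem of Ma et al. (2017) bounds the resulting inference gap, through an induction that follows the mean of every hidden layer. In this work, we obtain the same bound from one telescoping sum, in which dropout is switched on one layer at a time. The argument needs only the variance that each mask creates at its own layer, and a small modification gives the optimal coefficient of the variance term. We then turn to their bound on the likelihood lost by expectation-linearization. One scalar second derivative replaces its eight supporting lemmas, improves its constants, and removes its margin assumption.

## 1 Introduction

Dropout (Srivastava et al., 2014) is a standard way to regularize deep neural networks. During training, the input of each layer is multiplied by a random mask. At test time, each mask is replaced by its mean. Because the layers are nonlinear, this prediction differs from the average prediction of the random network. The difference is called the *inference gap*.

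Baldi and Sadowski (2014) studied the averaging properties of dropout in linear and logistic networks. Ma et al. (2017), whose theorems we cite as M1–M6, introduced expectation-linearity to measure the gap. Their main result, Theorem M3, bounds the gap of a deep network in terms of its layers. Their longest proof is that of Theorem M5, which bounds the likelihood lost by forcing the gap to be small, following the analysis of self-normalized models by Andreas et al. (2015). Subsequently, Żołna et al. (2018) and Liang et al. (2021) proposed related regularizers, and Melis et al. (2018) re-examined deterministic evaluation. We know of no proofs of Theorems M3 and M5 other than the original ones.

Our tools are classical. Transporting local errors to the output and adding them up is the "Lady Windermere's fan" of numerical analysis (Hairer et al., 1993), also used for weight perturbations in neural networks (e.g., Kim et al., 2026). Treating local bias and local noise separately is standard for stochastic numerical schemes (Milstein and Tretyakov, 2004). For the likelihood bound we keep the idea, from Andreas et al. and Ma et al., of shrinking the output weights and expanding around the maximizer. We combine it with the identity of Louis (1982) and the curvature bound for softmax (Böhning, 1992).

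In this work, we first fix the model (§2). Then we prove Theorem M3 without induction and without estimating the mean of any hidden layer, and we sharpen it (§3). Finally, we give short proofs of the accuracy bounds M5 and M6 (§4). No proof relies on a result of Ma et al. We do not reprove Theorem M1, which is Jensen's inequality, or the sampling bound M4, which needs an additional hypothesis for general layers (Appendix C).

## 2 Dropout Networks

In this section we recall the model and the quantity to be bounded.

### 2.1 Networks and Notations

Let $X$ be the input and $S=(\Gamma^{(1)},\dots,\Gamma^{(L)})$ the masks. As in Ma et al., $X,\Gamma^{(1)},\dots,\Gamma^{(L)}$ are independent. The masks are nonnegative with finite means. The random network and the deterministic network are

$$
\mathbf H^{(l)}=f_l\big(\mathbf H^{(l-1)}\odot\Gamma^{(l)}\big),\qquad
\mathbf h^{(l)}=f_l\big(\mathbf h^{(l-1)}\odot \mathrm E[\Gamma^{(l)}]\big),\qquad
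\mathbf H^{(0)}=\mathbf h^{(0)}=X,
$$

where $\odot$ is the coordinatewise product. Norms are Euclidean, and $\mathrm{Var}[U]=\mathrm E\|U-\mathrm EU\|^2$. We write $\mathrm E_Z$ for the average over $Z$ with all other variables held fixed.

### 2.2 The Inference Gap

The inference gap of the network is

$$
\mathrm{Gap}=\mathrm E_X\big\|\mathrm E_S[\mathbf H^{(L)}]-\mathbf h^{(L)}\big\|.
$$

Ma et al. assume $\sup_x\|\nabla f_l(x)\|_{\mathsf{op}}\le B$. We use only the consequence that $f_l$ is $B$-Lipschitz, so ReLU layers are covered as well.

## 3 Expectation-Linear Layers and Networks

We begin with a single layer and then pass to deep networks. The definitions are those of Ma et al.

**Definition 1 (Approximately expectation-linear layer).** A layer $f$ with mask $\Gamma$ is *$\delta$-approximately expectation-linear* with respect to the law of an input $U$ if

$$
\mathrm E_U\big\|\mathrm E_\Gamma[f(U\odot\Gamma)]-f(U\odot\mathrm E[\Gamma])\big\|<\delta .
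$$

It is *expectation-linear* on a set $\mathcal X'$ if the expression inside the norm vanishes at every point of $\mathcal X'$.

**Definition 2 (Closeness).** The law of $X$ is *$C$-close* to $\mathcal X'$ if $\mathrm E\big[\inf_{x^*\in\mathcal X'}\sup_s\|(X-x^*)\odot s\|\big]\le C$, where $s$ ranges over the values of the mask.

The single-layer estimate takes one triangle inequality (proof in Appendix A.1):

**Theorem 1 (Theorem M2).** *Suppose that a $B$-Lipschitz layer is expectation-linear on $\mathcal X'$, and that the law of $X$ is $C$-close to $\mathcal X'$. Then the gap of the layer is at most $2BC$.*

**Definition 3 (Approximately expectation-linear network).** A network is *$\Delta$-approximately expectation-linear* if $\mathrm{Gap}<\Delta$.

We can now state the main theorem.

**Theorem 2 (Main theorem; Theorem M3).** *Suppose that for each $l\in\{1,\dots,L\}$:*

1. *layer $l$ is $\delta$-approximately expectation-linear with respect to the law of its input $\mathbf H^{(l-1)}$;*
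2. *$f_l$ is $B$-Lipschitz, and $\mathrm E[\Gamma^{(l)}]\le\gamma$ coordinatewise;*
3. *$\mathrm E\big[\mathrm{Var}[\mathbf H^{(l)}\mid X]\big]\le\sigma^2$.*

*Put $\rho=B\gamma$. Then the network is $\Delta$-approximately expectation-linear, where*

$$
\Delta=\delta+(\delta+\sigma)\sum_{j=1}^{L-1}\rho^j
=\rho^{L-1}\delta+(\delta+\rho\sigma)\,\frac{1-\rho^{L-1}}{1-\rho}. \tag{1}
$$

*For $\rho=1$ the fraction is read as $L-1$.*

The second expression in (1) is the one given by Ma et al. The first displays the proof (Appendix A.2). Switching on the mask of layer $l$ changes the output of that layer by at most $\delta+\sigma$ on average. The later layers, which are still deterministic, multiply this change by at most $\rho^{L-l}$. At the last layer the noise averages out, and only $\delta$ remains.

The original proof instead bounds $\mathrm E_S[\mathbf H^{(l)}]-\mathbf h^{(l)}$ at every depth. Means do not pass through nonlinear maps, so each inductive step splits the error into three parts, one of which pays for exchanging $\mathrm E_S$ with $f_l$. Our argument compares outputs for each fixed value of the masks, so this exchange never arises.

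It also uses less than hypothesis 3. All it needs is

$$
\mathrm E\big\|\mathbf H^{(l)}-\mathrm E_{\Gamma^{(l)}}[\mathbf H^{(l)}]\big\|^2\le\sigma^2, \tag{2}
$$

which ignores the variance inherited from earlier layers. Since the fluctuations in (2) are conditionally centered, they can even be added in squares:

**Theorem 3.** *Under hypotheses 1 and 2 of Theorem 2, and condition (2) for each $l$,*

$$
\mathrm{Gap}<\delta\sum_{j=0}^{L-1}\rho^j+\sigma\Big(\sum_{j=1}^{L-1}\rho^{2j}\Big)^{1/2}.
$$

*For every $L$ and $\rho>0$, the coefficient of $\sigma$ is optimal, even under hypothesis 3.*

Theorem 3 (proof in Appendix A.3) shows that at the critical value $\rho=1$, the variance term is $\sigma\sqrt{L-1}$ rather than $\sigma(L-1)$. It is not needed for Theorem 2.

## 4 On the Likelihood Cost of Expectation-Linearization

The previous section bounded the gap of a given network. We now ask how much likelihood is lost when the gap is constrained during training.

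Let the output layer be a softmax $\pi$ over $k\ge2$ classes. Write $\theta=(\lambda,\eta)$, where $\eta=(\eta_1,\dots,\eta_k)$ are the output weights, and let $u(x,s;\lambda)$ be the vector fed to the output layer. Thus

$$
p(\cdot\mid x,s;\theta)=\pi\big((\eta_y^{T}u(x,s;\lambda))_{y=1}^k\big).
$$

For data $(x_i,y_i)_{i=1}^n$, the average log-likelihood and the empirical gap are

$$
\ell(\theta)=\frac1n\sum_i\log\mathrm E_S\,p(y_i\mid x_i,S;\theta),\qquad
V(\theta)=\frac1n\sum_i\big\|\mathrm E_S\,p(\cdot\mid x_i,S;\theta)-p(\cdot\mid x_i,\mathrm E[S];\theta)\big\|^2 .
$$

Let $\hat\theta=(\hat\lambda,\hat\eta)$ maximize $\ell$ over $\Theta$, and let $\hat\theta_\delta$ maximize it subject to $V\le\delta$. The *likelihood gap* is $\Delta_\ell=\ell(\hat\theta)-\ell(\hat\theta_\delta)$.

We adopt three conventions that the original proof also uses:

- The shrunken parameters $\theta_\alpha=(\hat\lambda,\alpha\hat\eta)$, $0\le\alpha\le1$, belong to $\Theta$.
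- The maximizer is stationary: $\nabla_\eta\ell(\hat\theta)=0$.
- A bound on $u$ "for all $s$" includes $s=\mathrm E[S]$.

The first two hold automatically when $\eta$ is unconstrained.

Theorem M5 assumes that $\|u\|\le\beta$, that the best prediction is unique for every input and mask, and that all class probabilities are positive. Its conclusion is

$$
\Delta_\ell\le c_1\beta^2\Big(\|\hat\eta\|-\frac{\delta}{4\beta}\Big)^2e^{-c_2\delta/4\beta}. \tag{3}
$$

The original proof takes $c_1=2dk(k-1)(b+1)$ and $c_2=c$. Here $d$ is the dimension of $u$, $1/b$ is a lower bound on the class probabilities, and $c\|\hat\eta\|$ is a lower bound on the margin between the two largest logits. Only the first of the three assumptions is needed.

**Theorem 4 (Theorem M5, strengthened).** *Suppose that $\|u(x,s;\hat\lambda)\|\le\beta$ for all $x$ and $s$. Then $\Delta_\ell=0$ if $\delta\ge\min\{2,\beta^2\|\hat\eta\|^2\}$, and otherwise*

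$$
\Delta_\ell\le\tfrac14\big(\beta\|\hat\eta\|-\sqrt\delta\big)^2 .
$$

*In particular, (3) holds for all $\delta\ge0$ with $c_1=1$ and $c_2=2\beta$.*

Two logits differ by at most $2\beta\|\hat\eta\|$, so $c\le2\beta$. Hence Theorem 4 (proof in Appendix B.1) implies (3) with the original constants. It also explains why the margin can be dropped. The constraint is inactive for $\delta\ge2$, and for $\delta<2$ the exponential factor in (3) lies between $e^{-1}$ and $1$. The entrywise Hessian estimates and the appeal to Gershgorin's theorem, which served to produce this factor, are therefore unnecessary.

The companion bound for nearly uniform predictions is simpler still.

**Theorem 5 (Theorem M6, strengthened).** *Suppose that for all $i$ and $s$,*

$$
\log\tfrac1k\le\log p(y_i\mid x_i,s;\hat\theta)\le\tfrac1k\sum_y\log p(y\mid x_i,s;\hat\theta).
$$

*Then $\Delta_\ell=0$ for every $n$ and every $\delta\ge0$.*

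Theorem M6 bounds $\Delta_\ell$ asymptotically by $1-\delta/(4\beta\|\hat\eta\|)$ times an expected Kullback–Leibler divergence. Theorem 5 (proof in Appendix B.2) implies this throughout the range $\delta\le4\beta\|\hat\eta\|$ treated by the original proof.

## 5 Conclusions

In this work, we derived the inference-gap bound for deep dropout networks from one telescoping sum, and the likelihood bound from one scalar second derivative. Both arguments work under weaker hypotheses than the original ones. It would be interesting to find a likelihood bound in which a large margin gives a substantial gain, since in (3) it gives at most a constant factor.

# Appendix

## A Expectation-Linear Layers and Networks

### A.1 Proof of Theorem 1

Let $e(x)=\mathrm E[f(x\odot\Gamma)]-f(x\odot\mathrm E[\Gamma])$. For $x^*\in\mathcal X'$ we have $e(x^*)=0$, so

$$
\|e(x)\|=\|e(x)-e(x^*)\|\le B\,\mathrm E\|(x-x^*)\odot\Gamma\|+B\,\big\|\mathrm E[(x-x^*)\odot\Gamma]\big\|\le2B\sup_s\|(x-x^*)\odot s\|.
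$$

Take the infimum over $x^*$ and then the expectation over $x=X$. ∎

### A.2 Proof of Theorem 2: The Main Theorem

The deterministic layer $g_l(v)=f_l(v\odot\mathrm E[\Gamma^{(l)}])$ is $\rho$-Lipschitz. Split the effect of the $l$-th mask into bias and noise:

$$
\mathbf H^{(l)}-g_l(\mathbf H^{(l-1)})
=\underbrace{\mathrm E_{\Gamma^{(l)}}[\mathbf H^{(l)}]-g_l(\mathbf H^{(l-1)})}_{A_l}
+\underbrace{\mathbf H^{(l)}-\mathrm E_{\Gamma^{(l)}}[\mathbf H^{(l)}]}_{N_l}. \tag{4}
$$

Hypothesis 1 says that $\mathrm E\|A_l\|<\delta$. By the law of total variance, $\mathrm E\|N_l\|^2\le\mathrm E\big[\mathrm{Var}[\mathbf H^{(l)}\mid X]\big]\le\sigma^2$, so $\mathrm E\|N_l\|\le\sigma$.

Let $Z_l=g_L\circ\dots\circ g_{l+1}(\mathbf H^{(l)})$ be the output when only the first $l$ masks are random. Then $Z_0=\mathbf h^{(L)}$ and $Z_L=\mathbf H^{(L)}$, so

$$
\mathbf H^{(L)}-\mathbf h^{(L)}=A_L+N_L+\sum_{l=1}^{L-1}(Z_l-Z_{l-1}).
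$$

Here $Z_l$ and $Z_{l-1}$ are the images of $\mathbf H^{(l)}$ and $g_l(\mathbf H^{(l-1)})$ under the same $\rho^{L-l}$-Lipschitz map. Since $\mathrm E_S[N_L]=0$, we get

$$
\mathrm{Gap}\le\mathrm E\|A_L\|+\sum_{l=1}^{L-1}\rho^{L-l}\,\mathrm E\|A_l+N_l\|<\delta+(\delta+\sigma)\sum_{j=1}^{L-1}\rho^j. \qquad ∎
$$

### A.3 Proof of Theorem 3: The Optimal Variance Term

Keep the notation of (4), and consider the network with the noise but without the bias: $G_0=X$ and $G_l=g_l(G_{l-1})+N_l$. Then

$$
\begin{aligned}
\mathrm E\|\mathbf H^{(l)}-G_l\|&\le\rho\,\mathrm E\|\mathbf H^{(l-1)}-G_{l-1}\|+\delta,\\
\mathrm E\|G_l-\mathbf h^{(l)}\|^2&\le\rho^2\,\mathrm E\|G_{l-1}-\mathbf h^{(l-1)}\|^2+\sigma^2 .
\end{aligned}
$$

There is no cross term in the second line, because $\mathrm E_{\Gamma^{(l)}}[N_l]=0$ and neither $G_{l-1}$ nor $\mathbf h^{(l-1)}$ depends on $\Gamma^{(l)}$. Both sequences start at zero, so

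$$
\mathrm E\|\mathbf H^{(L-1)}-\mathbf h^{(L-1)}\|\le\delta\sum_{j=0}^{L-2}\rho^j+\sigma\Big(\sum_{j=0}^{L-2}\rho^{2j}\Big)^{1/2}.
$$

By (4), $\mathrm{Gap}\le\mathrm E\|A_L\|+\rho\,\mathrm E\|\mathbf H^{(L-1)}-\mathbf h^{(L-1)}\|$, which gives the bound.

For optimality, take $X=(0,0,\sigma/\rho)$ and masks $(1,1,2\xi_l)$, where the $\xi_l$ are independent fair Bernoulli variables. Use in every layer the $\rho$-Lipschitz map

$$
f(v)=\Big(\rho\sqrt{v_1^2+v_2^2},\ \ \rho v_3-\sigma,\ \ \sigma/\rho\Big).
$$

Thus $\gamma=1$ and $B=\rho$. The map is affine in the only coordinate that is masked, so hypothesis 1 holds for every $\delta>0$. We have $\mathbf h^{(l)}=X$ and $\mathbf H^{(l)}=(a_l,\,(2\xi_l-1)\sigma,\,\sigma/\rho)$, where $a_1=0$ and $a_l=\rho\,(a_{l-1}^2+\sigma^2)^{1/2}$. Each layer has variance $\sigma^2$, and $\mathrm{Gap}=a_L=\sigma\big(\sum_{j=1}^{L-1}\rho^{2j}\big)^{1/2}$. ∎

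## B Likelihood Cost of Expectation-Linearization

### B.1 Proof of Theorem 4

Put $M=\beta\|\hat\eta\|$, and let $z_i(s)\in\mathbb R^k$ be the logits of $\hat\theta$ at $(x_i,s)$. By Cauchy–Schwarz, $\|z_i(s)\|\le M$. For any probability vector $p$ and any $v\in\mathbb R^k$,

$$
v^T(\operatorname{diag}p-pp^T)v=\mathrm{Var}_{y\sim p}[v_y]\le\tfrac14\big(\max_yv_y-\min_yv_y\big)^2\le\tfrac12\|v\|^2 . \tag{5}
$$

The first inequality holds because a variance is at most the mean squared distance from the midpoint of the range. At $p=\pi(z)$, the symmetric matrix in (5) is the Jacobian of $\pi$. Hence $\pi$ is $\frac12$-Lipschitz (a known derivation; see, e.g., Alpay et al., 2025).

**The constraint.** It follows that $\|\pi(\alpha z_i(S))-\pi(\alpha z_i(\mathrm E[S]))\|\le\alpha M$. Also, two probability vectors are at squared distance at most 2. Therefore

$$
V(\theta_\alpha)\le\min\{2,\alpha^2M^2\}.
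$$

If $\delta\ge\min\{2,M^2\}$, then $\hat\theta$ is feasible and $\Delta_\ell=0$. Otherwise $\theta_a$ is feasible for $a=\sqrt\delta/M<1$.

**The likelihood.** Fix $i$ and let $\psi_s(\alpha)=\log\pi(\alpha z_i(s))_{y_i}$. By (5),

$$
\psi_s''(\alpha)=-\mathrm{Var}_{y\sim\pi(\alpha z_i(s))}\big[z_i(s)_y\big]\ge-M^2/2 .
$$

The logits are bounded, so we may differentiate under $\mathrm E_S$. Let $q$ be the law of $S$ reweighted in proportion to $e^{\psi_S(\alpha)}$. Differentiating twice gives Louis's identity,

$$
\big(\log\mathrm E_S\,e^{\psi_S}\big)''=\mathrm E_q[\psi_S'']+\mathrm{Var}_q[\psi_S']\ge-M^2/2 .
$$

Averaging over $i$, the function $\varphi(\alpha)=\ell(\theta_\alpha)$ satisfies $\varphi''\ge-M^2/2$. Since $\varphi'(1)=0$, Taylor's theorem gives

$$
\Delta_\ell\le\varphi(1)-\varphi(a)\le\tfrac14M^2(1-a)^2=\tfrac14(M-\sqrt\delta)^2 .
$$

In this case $\delta/4\le\sqrt\delta<M$ and $\frac14<e^{-1}<e^{-\delta/2}$. So $\Delta_\ell\le(M-\delta/4)^2e^{-\delta/2}$, which is (3) with $c_1=1$ and $c_2=2\beta$. ∎

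**Remark.** Stationarity is needed only to make $c_1$ independent of $M$. Indeed, $\theta_0$ is always feasible, $\ell(\theta_0)=-\log k$ and $\ell\le0$, so $\Delta_\ell\le\log k$. If $\Delta_\ell\ne0$, then $\delta<\min\{2,M^2\}\le\sqrt2M$, so $M-\delta/4\ge M/2$ and $e^{-\delta/2}\ge e^{-1}$. For $M>0$, (3) therefore holds without stationarity, with $c_1=4e\,M^{-2}\log k$ and $c_2=2\beta$.

### B.2 Proof of Theorem 5

By concavity of the logarithm, $\frac1k\sum_y\log p_y\le\log\frac1k$ for every probability vector $p$. The hypothesis thus forces $p(y_i\mid x_i,s;\hat\theta)=1/k$ for all $i$ and $s$. Hence $\ell(\hat\theta)=-\log k=\ell(\theta_0)$, while $V(\theta_0)=0$. ∎

## C On the Sampling Bound

Theorem M4 asserts that the gap and its empirical average over $n$ inputs differ by $O(n^{-1/2})$ with high probability, uniformly over a class of networks. Its hypotheses bound only the inputs, outputs, mask means and Jacobians, and its constants do not depend on the dimension. For general layers these hypotheses do not suffice.

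Let $L=1$, let $X$ be uniform on the standard basis of $\mathbb R^{2n}$, and use fair Bernoulli masks. For $J\subseteq\{1,\dots,2n\}$, put $f_J(v)=w/(1+w)$ with $w=\sum_{j\in J}v_j^2$. Then $|f_J|\le1$ and $\|\nabla f_J\|\le1$. The gap at the $j$-th basis vector is $\frac14-\frac15=\frac1{20}$ if $j\in J$, and zero otherwise. When $J$ is the set of sampled indices, the empirical gap is $\frac1{20}$ and the true gap is at most $\frac1{40}$, for every $n$. None of Theorems 1–5 depends on Theorem M4.
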